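# Robust Sparse Recovery via Smoothed ℓp-ℓ1 Optimization: A Penalty Threshold Independent of the Smoothing for 0 < p < 1

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies Lp-ADM, the alternating direction method of Wen et al. for sparse recovery with an ℓp loss and an ℓ1 regularizer smoothed at level ε. Its known convergence condition in the nonconvex case requires a penalty parameter of order 1/ε. We prove that, for 0 < p < 1 and any sensing matrix of full row rank, the same algorithm converges to a stationary point above an explicit penalty threshold that is independent of ε, the measurements and the starting point. The proximal parameter is α/ε with a fixed α > 1/2, as in the original analysis. For general matrices the threshold is exponential in the number of measurements. For matrices with orthonormal rows it is polynomial in the dimension, and p = 0 is also covered. A lower bound shows that, for orthonormal rows with entries of size O(n^{-1/2}), its dependence on the signal length n and the regularization parameter is optimal up to a constant factor.**

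***Index Terms*—Alternating direction method (ADM), compressive sensing (CS), impulsive noise, nonconvex optimization, smoothing.**

## I. Introduction

Compressive sensing (CS) recovers a sparse vector $x\in\mathbb R^n$ from a small number of noisy linear measurements $y\approx Ax$, where $A\in\mathbb R^{m\times n}$ [2]. A few gross errors in $y$ can ruin a least-squares fit, which motivates losses of slower growth, such as the $\ell_1$ loss [3]. Wen, Liu, Liu, Qiu and Yu [1] studied the formulation

$$\min_x\ \frac1\mu\|Ax-y\|_p^p+\|x\|_1,\qquad \mu>0, \tag{1}$$

and found that $p<1$ performs best in strongly impulsive noise.

For $p<1$, neither term of (1) is smooth and the loss is nonconvex. Their algorithm, Lp-ADM, is therefore applied to the smoothed problem

$$\min_{x,v}\ f(v)+g(x)\quad\text{subject to}\quad Ax-y=v, \tag{2}$$

where $f(v)=\|v\|_p^p/\mu$ and $g(x)=\sum_j(x_j^2+\varepsilon^2)^{1/2}$. The algorithm has a penalty parameter $\rho$ and a proximal parameter $L_2=\alpha/\varepsilon$ with $\alpha>1/2$. Their main convergence result [1, Theorem 3] states that, if $AA^T\succeq\mu_AI\succ0$ and

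$$\rho>\frac{4(2\alpha^2+2\alpha+1)}{\mu_A(2\alpha-1)}\cdot\frac1\varepsilon, \tag{3}$$

then the iterates converge to a stationary point of (2). As observed in [1], this forces $\rho\to\infty$ when (2) approaches (1).

The factor $1/\varepsilon$ is the Lipschitz constant of $\nabla g$. The general analyses of nonconvex ADM [4]–[8] also ask for a penalty proportional to the Lipschitz constant of the smooth block, as does the recent analysis for weakly convex problems in [9]. For exact ADM with an arbitrary nonsmooth block, such a requirement is tight [8].

Several works avoid a smooth block by changing the method. They add an averaged proximal term [10], increase the penalty without bound [11], or let the step sizes vanish [12]. The closest fixed-penalty result is that of Lin, Yang, Chen and Ma [13], who obtain convergence under a subtransversality condition when the composite term is Lipschitz and weakly convex. The $\ell_p$ loss with $p<1$ has neither property. To our knowledge, no existing result gives Lp-ADM a threshold that stays bounded as $\varepsilon\to0$.

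### A. Contributions

First, for $0<p<1$, we replace (3) by an explicit condition that does not involve $\varepsilon$ (Theorem 1). The algorithm and all other hypotheses of [1, Theorem 3] are unchanged. The result holds for every $y$ and every starting point.

Second, when $AA^T=I$, as in the experiments of [1], we give a threshold that is polynomial in $n$ and covers $0\le p<1$ (Theorem 2).

Third, we give a necessary condition for such uniform convergence (Theorem 3). For partial DCT and Hadamard matrices, it matches Theorem 2 up to a factor that depends only on $p$ and $\alpha$.

The proof for $0<p<1$ first shows that the residual coordinates eventually separate into a small group and a large group. It then compares each iterate with many earlier ones. In these comparisons the jumps of the proximity operator on the small group contribute with a favorable sign, so they must stop.

Inequalities between delayed iterates are in the spirit of Zames–Falb multipliers [14], [15], and summation by parts is also used to control dual ascent in [13]. Lemma 1 below is a version of the standard energy estimate for convex ADM; compare [16]. The potential in Lemma 3 follows an idea of [17]. The gap between zero and nonzero entries in $\ell_p$ models is known from [18].

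### B. Outline and Notations

Section II collects facts about the proximity operator, and Section III describes the algorithm. Section IV states the results, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_M^2=x^TMx$. A subscript $Z$ restricts a vector or an inner product to the index set $Z$. For a sequence, $D_ja^k=a^k-a^{k-j}$ and $\Delta=D_1$. Throughout, $A$ has full row rank, $0\le p<1$, $L_2=\alpha/\varepsilon$ with $\alpha>1/2$, and

$$\mu_A=\lambda_{\min}(AA^T),\quad \kappa=\frac{\|A\|^2}{\mu_A},\quad \theta=1-\frac1{2\alpha},\quad q=\frac{2-p}{1-p}.$$

## II. Proximity Operator for the ℓp Loss

Let $\varphi(u)=|u|^p/\mu$ with $\varphi(0)=0$, and set

$$\beta=\Big[\frac{2(1-p)}{\mu\rho}\Big]^{\frac1{2-p}},\qquad \tau=\frac{2-p}{2(1-p)}\,\beta,\qquad \sigma=\rho\tau. \tag{4}$$

Let $v$ minimize $\varphi(v)+\frac\rho2(v-b)^2$. It is known [19], [1, Section III] that $v=0$ if $|b|<\tau$ and $v\ne0$ if $|b|>\tau$. A nonzero minimizer has the sign of $b$ and satisfies $\beta\le|v|\le|b|$. Since $\varphi'(\beta)=p\sigma/(2-p)$, the number $s=\rho(b-v)$ satisfies

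$$|s|\le\sigma,\qquad\text{and either } v=0,\ \text{ or }\ |v|\ge\beta\text{ and }s=\varphi'(v). \tag{5}$$

By (4),

$$\rho=2(1-p)\mu^{q-1}\Big(\frac{\sigma}{2-p}\Big)^{q}\le\mu^{q-1}\sigma^q. \tag{6}$$

Now let $0<p<1$. For $u>0$,

$$\varphi'(u\tau)=c_p\sigma u^{p-1},\qquad c_p=\frac p{2-p}\Big(\frac{2-2p}{2-p}\Big)^{1-p}\in\Big[\frac p3,1\Big], \tag{7}$$

where the lower bound uses $(1-p)^{1-p}>2/3$.

For $c>0$, put $\Lambda(c)=|\varphi''(c)|=(1-p)\varphi'(c)/c$. Then

$$\varphi(b)\ge\varphi(a)+\varphi'(a)(b-a)-\tfrac12\Lambda(c)(b-a)^2\qquad\text{if }|a|,|b|\ge c. \tag{8}$$

If $a$ and $b$ have the same sign, this is Taylor's theorem. Reversing the sign of $b$ then leaves the left side unchanged and decreases the right side.

## III. The Smoothed Lp-ADM Algorithm

### A. The Iteration

Write $t^k=Ax^k-y$ and $M=L_2I+\rho A^TA$. Starting from any $(x^0,\omega^0)$, Lp-ADM computes

$$v^k\in\arg\min_v\ f(v)+\frac\rho2\big\|t^{k-1}+\omega^{k-1}/\rho-v\big\|^2, \tag{9}$$

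$$x^k=M^{-1}\big[L_2x^{k-1}-\nabla g(x^{k-1})+A^T(\rho y+\rho v^k-\omega^{k-1})\big], \tag{10}$$

$$\omega^k=\omega^{k-1}+\rho(t^k-v^k). \tag{11}$$

These are steps (18), (24) and (20) of [1], whose multiplier is $w=-\omega$. Ties in (9) may be broken arbitrarily.

Put $s^k=\omega^{k-1}+\rho(t^{k-1}-v^k)$. Each pair $(v_i^k,s_i^k)$ satisfies (5), and for $k\ge1$,

$$L_2\Delta x^k=-\nabla g(x^{k-1})-A^T\omega^k,\qquad \Delta\omega^k=\rho(t^k-v^k),\qquad s^k=\omega^k-\rho\Delta t^k. \tag{12}$$

### B. The Residual Recursion and Its Limits

Let $H=(L_2I+\rho AA^T)^{-1}AA^T$ and $d^k=(AA^T)^{-1}A\nabla g(x^{k-1})$. Multiplying the first relation of (12) by $A$ and using the third gives

$$\Delta t^k=-H(s^k+d^k),\qquad \omega^k=(I-\rho H)s^k-\rho Hd^k. \tag{13}$$

Since $\|\nabla g\|_\infty\le1$, we have $\|d^k\|\le\sqrt{n/\mu_A}$ for every $\varepsilon$. With $h=\|A\|^2/(L_2+\rho\|A\|^2)$,

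$$\frac h\kappa I\preceq H\preceq hI,\qquad \rho h<1,\qquad hL_2\le\|A\|^2,\qquad \|Ax\|^2\le h\|x\|_M^2. \tag{14}$$

By (5), (12) and (13), the sequences $s^k$, $\omega^k$, $\Delta x^k$ and $\Delta v^k$ are bounded for every $\rho>0$.

Suppose that $x^k$ converges to $x^*$. By (12), $(v^k,\omega^k)$ converges to some $(v^*,\omega^*)$, and $s^k\to\omega^*$. Hence

$$Ax^*-y=v^*,\qquad \nabla g(x^*)+A^T\omega^*=0,\qquad (v_i^*,\omega_i^*)\text{ satisfies (5) for all }i. \tag{15}$$

The subdifferential of $\varphi$ at zero is $\mathbb R$, so the limit is a stationary point of (2). The gap $\beta$ in (5) also shows that the support of $v^k$ is eventually constant. Finally, $\langle\omega^*,v^*\rangle\ge0$ gives

$$\|x^*\|_1-n\varepsilon\le\langle x^*,\nabla g(x^*)\rangle=-\langle\omega^*,v^*+y\rangle\le\sigma\|y\|_1. \tag{16}$$

## IV. Convergence Analysis

We begin with an arbitrary matrix of full row rank.

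**Theorem 1:** *Let $0<p<1$ and $\Gamma=120\kappa^2m/(p\theta)$. Suppose that*

$$\rho\ge\mu^{q-1}\Big(\Gamma^{\,m+1+1/p}\sqrt{n/\mu_A}\Big)^{q}. \tag{17}$$

*Then, for every $\varepsilon>0$, every $y$ and every starting point, the sequence generated by (9)–(11) converges to a stationary point of (2). The support of $v^k$ is constant after finitely many iterations.*

*Proof:* See Appendix A. ∎

*Remark:* One penalty now serves all smoothing levels. For such a fixed $\rho$, (16) shows that the limits stay bounded as $\varepsilon\to0$. Their cluster points are stationary for the unsmoothed problem (1). Indeed, (5) defines a closed set independent of $\varepsilon$, and limits of $\nabla g$ along a convergent sequence are subgradients of $\|\cdot\|_1$.

The exponential factor in (17) comes from the coupling of the coordinates in (13). Orthonormal rows remove this coupling.

**Theorem 2:** *Let $AA^T=I$ and $R=\max_i\sum_j|A_{ij}|$, so that $R\le\sqrt n$. The conclusions of Theorem 1 hold if*

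$$\rho\ge\begin{cases}3\cdot10^4\,\theta^{-1}\mu^{q-1}(R/p)^q,&0<p<1,\\[2pt] 5\cdot10^5\,\mu R^2,&p=0.\end{cases} \tag{18}$$

*Proof:* See Appendix B. ∎

The next result shows that a condition of this form is needed.

**Theorem 3:** *Let $0\le p<1$ and $R_0=\max\{\|\omega\|_\infty:\|A^T\omega\|_\infty\le1\}$. Suppose that*

$$0<\rho<2(1-p)\mu^{q-1}\Big(\frac{R_0}{2-p}\Big)^q. \tag{19}$$

*Then, for every sufficiently small $\varepsilon$, there is a vector $y$ for which $x^k$ converges from no starting point.*

*Proof:* See Appendix C. ∎

*Remark:* Suppose that $AA^T=I$ and $|A_{ij}|\le C_0/\sqrt n$. Partial DCT and Hadamard matrices satisfy this with $C_0\le\sqrt2$. Testing a multiple of a coordinate vector gives $R_0\ge\sqrt n/C_0$. By Theorems 2 and 3, the least threshold valid for all $\varepsilon$, all $y$ and all starting points is therefore of order

$$\mu^{\frac1{1-p}}\;n^{\frac{2-p}{2(1-p)}},$$

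with constants depending only on $p$, $\alpha$ and $C_0$.

*Remark:* Condition (3) remains available, and our constants are not optimized. For $p=1/2$, $\mu=\alpha=1$ and $R=\sqrt{512}$, the bound (18) is smaller than (3) only for $\varepsilon$ below about $4\cdot10^{-9}$. The improvement concerns the order in $\varepsilon$. Also, $L_2$ still grows like $1/\varepsilon$, and we do not claim an iteration count independent of $\varepsilon$.

## V. Conclusion

For $0<p<1$ and a sensing matrix of full row rank, the penalty of Lp-ADM need not grow as the smoothing vanishes. For orthonormal rows this also holds at $p=0$, and the threshold has the optimal order in $\mu$ and $n$ when the entries are $O(n^{-1/2})$. Two questions remain open for general matrices: whether the exponential factor in (17) can be removed, and whether a bounded threshold exists at $p=0$.

## Appendix A: Proof of Theorem 1

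The proof uses three lemmas.

**Lemma 1:** *Let two sequences $(x^k,\omega^k,v^k,s^k)$ satisfy (12) with the same $y$. Denote their differences by $(X^k,W^k,V^k,S^k)$, and the difference of their gradients $\nabla g(x^k)$ by $\Xi^k$. Put*

$$\mathcal E^k=\frac12\|X^k\|_M^2+\frac{\|W^k\|^2}{2\rho},\qquad Q^k=\frac{\|A^TW^k\|^2+(2\alpha-1)\|\Xi^{k-1}\|^2}{2L_2}.$$

*Then*

$$\Delta\mathcal E^k+Q^k+\frac\rho2\|AX^{k-1}-V^k\|^2+\langle S^k,V^k\rangle\le0, \tag{20}$$

$$Q^k\ge\frac{\mu_A}{2L_2}\|W^k\|^2,\qquad Q^k\ge\frac{\theta L_2}2\|\Delta X^k\|^2. \tag{21}$$

**Lemma 2:** *Let $0<p<1$. Suppose there are a set $Z\subseteq\{1,\dots,m\}$, an integer $N\ge64$, and numbers $c>0$ and $\lambda>\lambda'\ge0$ such that, for all large $k$:*

*(a) $|v_i^k|\ge c$ for $i\notin Z$;*

*(b) $v_Z^k$ stays bounded, and $s_i^kv_i^k\ge\lambda|v_i^k|$ for $i\in Z$;*

*(c) $|s_i^{k+1}+\dots+s_i^{k+J}|\le J\lambda'+\frac N2(\lambda-\lambda')$ for $i\in Z$ and $1\le J\le N$.*

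*Suppose also that $\Lambda=\Lambda(c)$ satisfies*

$$\rho\ge304\kappa\Lambda/\theta,\qquad N\Lambda h\le\theta/48. \tag{22}$$

*Then $x^k$ is bounded, and $v_Z^k=0$ for all large $k$.*

**Lemma 3:** *Under the hypotheses of Lemma 2, $x^k$ converges.*

*Proof of Lemma 1:* By (12),

$$\Xi^{k-1}=-L_2\Delta X^k-A^TW^k,\quad S^k=W^k-\rho A\Delta X^k,\quad V^k=AX^k-\Delta W^k/\rho.$$

Therefore

$$\begin{aligned}\langle\Xi^{k-1},X^k\rangle+\langle S^k,V^k\rangle&=-\langle M\Delta X^k,X^k\rangle-\frac1\rho\langle W^k,\Delta W^k\rangle+\langle A\Delta X^k,\Delta W^k\rangle\\&=-\Delta\mathcal E^k-\frac{L_2}2\|\Delta X^k\|^2-\frac1{2\rho}\|\Delta W^k-\rho A\Delta X^k\|^2 .\end{aligned}$$

Here $\Delta W^k-\rho A\Delta X^k=\rho(AX^{k-1}-V^k)$.

Since $g$ is convex and $\nabla g$ is $1/\varepsilon$-Lipschitz, we have $\langle\Xi^{k-1},X^{k-1}\rangle\ge\varepsilon\|\Xi^{k-1}\|^2$. Completing the square gives

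$$\varepsilon\|\Xi^{k-1}\|^2+\langle\Xi^{k-1},\Delta X^k\rangle+\frac{L_2}2\|\Delta X^k\|^2=Q^k,$$

and (20) follows. The first bound in (21) is immediate. For the second, the Cauchy–Schwarz inequality gives

$$L_2\|\Delta X^k\|^2=\frac{\|A^TW^k+\Xi^{k-1}\|^2}{L_2}\le2\Big(1+\frac1{2\alpha-1}\Big)Q^k=\frac2\theta Q^k.\qquad∎$$

*Proof of Lemma 2:* Choose $k_1>N+3$ so that (a)–(c) hold from $k_1-N-2$ onward. An unmarked $\sum$ runs over $k_1\le k\le K$, and $O(1)$ denotes a quantity bounded uniformly in $K$. Differences of the iterates with a fixed lag are bounded by Section III-B. Shifting the index of a bounded summand changes a sum by $O(1)$.

Define

$$F_j=\sum\|D_jx^k\|_M^2,\qquad \Omega_j=\sum\|D_j\omega^k\|^2,\qquad U_j=\sum\|D_jv^k\|^2,$$

$$Y_j=L_2\sum\|\Delta D_jx^k\|^2,\qquad B_j=\sum\|D_jt^{k-1}-D_jv^k\|^2,\qquad T=L_2\sum\|\Delta x^k\|^2.$$

Note that $F_0=0$. Let $F,\Omega,U,Y,B$ denote the corresponding sums over $1\le j\le N$, and put $\delta=\lambda-\lambda'$.

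*Step 1: Symmetric comparison.* Apply Lemma 1 to the iterates and their delay by $j$. By (a) and (8),

$$\langle D_js^k,D_jv^k\rangle_{Z^c}\ge-\Lambda\|D_jv^k\|^2.$$

On $Z$, shifting indices and using (b) and (c) gives

$$\begin{aligned}\sum_{j=1}^N\sum\langle D_js^k,D_jv^k\rangle_Z&=\sum\Big\langle2Ns^k-\sum_{j=1}^N(s^{k+j}+s^{k-j}),\,v^k\Big\rangle_Z+O(1)\\&\ge N\delta\sum\|v_Z^k\|_1+O(1).\end{aligned}$$

By (14), $U\le2hF+2B+O(1)$. By (22), $8\Lambda\le\rho$. Let $Q$ be the sum of the terms $Q^k$ over $k$ and all $N$ delays. Summing (20) yields

$$Q+\frac\rho4B+N\delta\sum\|v_Z^k\|_1\le2\Lambda hF+O(1). \tag{23}$$

Together with (14) and (21), this implies

$$\Omega\le4\kappa\Lambda F+O(1),\qquad Y\le\frac{4\Lambda h}\theta F+O(1),\qquad U\le4hF+O(1). \tag{24}$$

*Step 2: One-sided comparison.* From (12),

$$\begin{aligned}&\langle\nabla g(x^{k-1}),D_jx^k\rangle+\langle s^k,D_jv^k\rangle\\&\qquad=-\langle M\Delta x^k,D_jx^k\rangle-\frac1\rho\langle\omega^k,\Delta D_j\omega^k\rangle+\langle\Delta t^k,\Delta\omega^k-\Delta\omega^{k-j}\rangle.\end{aligned} \tag{25}$$

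Let $G^k=g(x^k)+\sum_{i\notin Z}\varphi(v_i^k)\ge0$. Use convexity of $g$ between $x^{k-1}$ and $x^{k-j}$, smoothness between $x^{k-1}$ and $x^k$, and (8). The left side of (25) is then at least

$$D_jG^k-\frac{L_2}{2\alpha}\|\Delta x^k\|^2-\frac\Lambda2\|D_jv^k\|^2+\langle s^k,D_jv^k\rangle_Z.$$

For the right side, expanding squares and summing by parts gives

$$2\sum\langle M\Delta x^k,D_jx^k\rangle=F_1+F_j-F_{j-1}+O(1),$$

$$-2\sum\langle\omega^k,\Delta D_j\omega^k\rangle=2\sum\langle\Delta\omega^{k+1},D_j\omega^k\rangle+O(1)=\Omega_{j+1}-\Omega_j-\Omega_1+O(1).$$

Moreover, $\rho\sum\|\Delta t^k\|^2=F_1-T$, so

$$2\sum\langle\Delta t^k,\Delta\omega^k\rangle\le F_1-T+\Omega_1/\rho.$$

Since $\sum D_jG^k\ge G^K+O(1)$ and $1/\alpha-1<1$, we obtain

$$\begin{aligned}&2G^K+F_j-F_{j-1}+2\sum\langle s^k,D_jv^k\rangle_Z\\&\qquad\le\frac{\Omega_{j+1}-\Omega_j}\rho+T+\Lambda U_j-2\sum\langle\Delta t^k,\Delta\omega^{k-j}\rangle+O(1).\end{aligned} \tag{26}$$

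We sum (26) over all pairs $1\le j\le J\le N$. For fixed $J$, shifting indices and using (b) and (c) gives

$$\sum_{j=1}^J\sum\langle s^k,D_jv^k\rangle_Z\ge\Big(J-\frac N2\Big)\delta\sum\|v_Z^k\|_1+O(1).$$

The coefficients $J-N/2$ have a positive sum, so the terms on $Z$ can be dropped. The last sums in (26) telescope in $j$ to

$$-2\sum\langle\Delta t^k,D_J\omega^{k-1}\rangle\le\frac{F_1}{16}+\frac{16\Omega_J}\rho+O(1).$$

Finally, $\Omega_{N+1}\le2\Omega_1+2\Omega_N+O(1)$ gives $\sum_{J=1}^N\Omega_{J+1}\le3\Omega+O(1)$. Thus

$$2G^K+F\le\frac{19\Omega}\rho+\frac{NF_1}{16}+N^2T+N\Lambda U+O(1). \tag{27}$$

*Step 3: Absorption.* Up to $O(1)$, the triangle inequality gives $F_1\le2F_j+2F_{j-1}$ and $F_N\le2F_j+2F_{N-j}$. Summing over $j$ shows that $NF_1$ and $NF_N$ are both at most $4F+O(1)$. The identity

$$N\Delta x^k=\sum_{j=1}^N\Delta D_jx^k+D_Nx^{k-1}$$

gives $N^2T\le2NY+2F_N+O(1)$. Substituting these bounds and (24) into (27), we get

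$$2G^K+F\le\Big(\frac{76\kappa\Lambda}\rho+\frac14+\frac8N+\frac{12N\Lambda h}\theta\Big)F+O(1)\le\frac78F+O(1),$$

by (22) and $N\ge64$.

Hence $G^K$ and $F$ are bounded in $K$. As $G^K\ge\|x^K\|_1$, the iterates are bounded. By (23), $\sum_k\|v_Z^k\|_1<\infty$. Nonzero entries have magnitude at least $\beta$, so $v_Z^k=0$ eventually. ∎

*Proof of Lemma 3:* Consider only large $k$, for which $v_Z^k=0$. Let

$$\mathcal L^k=f(v^k)+g(x^k)+\langle\omega^k,t^k-v^k\rangle+\frac\rho2\|t^k-v^k\|^2.$$

Step (9) does not increase the augmented Lagrangian. Step (10) minimizes a quadratic model with Hessian $M$, so it changes the augmented Lagrangian by at most

$$\Big(\frac1{2\varepsilon}-\frac{L_2}2\Big)\|\Delta x^k\|^2-\frac12\|\Delta x^k\|_M^2=-\theta L_2\|\Delta x^k\|^2-\frac\rho2\|\Delta t^k\|^2.$$

Including step (11), we have

$$\Delta\mathcal L^k\le-\frac\theta2\|\Delta x^k\|_M^2+\frac1\rho\|\Delta\omega^k\|^2.$$

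Now apply Lemma 1 with delay one, so that $\mathcal E^k=\frac12\|\Delta x^k\|_M^2+\frac1{2\rho}\|\Delta\omega^k\|^2$. By (8),

$$\langle\Delta s^k,\Delta v^k\rangle\ge-2\Lambda\|\Delta t^{k-1}\|^2-2\Lambda\|\Delta t^{k-1}-\Delta v^k\|^2.$$

Since $4\Lambda\le\rho$, it follows that

$$\Delta\mathcal E^k\le-\frac{\mu_A}{2L_2}\|\Delta\omega^k\|^2+2\Lambda\|\Delta t^{k-1}\|^2.$$

Define

$$\Psi^k=\mathcal L^k+\frac{4L_2}{\rho\mu_A}\big(\mathcal E^k+2\Lambda\|\Delta t^k\|^2\big).$$

By (14) and (22),

$$\Delta\Psi^k\le-\Big(\frac\theta2-\frac{8\kappa\Lambda}\rho\Big)\|\Delta x^k\|_M^2-\frac{\|\Delta\omega^k\|^2}\rho\le-C_1\zeta_k^2, \tag{28}$$

where $\zeta_k=\|\Delta x^k\|+\|\Delta\omega^k\|$ and $C_1>0$.

Regard $\Psi^k$ as the value of a function $\Psi$ at $z^k=(v^k_{Z^c},x^k,\omega^k,x^{k-1},\omega^{k-1})$. This function is real analytic on the open set where $v_i\ne0$ for all $i\notin Z$. By (a) and Lemma 2, the points $z^k$ lie in a compact subset of that set.

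The partial gradients of the augmented Lagrangian in $v_{Z^c}$, $x$ and $\omega$ are, respectively,

$$-(\rho\Delta t^k+\Delta\omega^k)_{Z^c},\qquad \nabla g(x^k)-\nabla g(x^{k-1})-L_2\Delta x^k+A^T\Delta\omega^k,\qquad \Delta\omega^k/\rho.$$

The other terms of $\Psi$ are quadratic in the increments. Hence $\|\nabla\Psi(z^k)\|\le C_2\zeta_k$.

By (28), $\Psi^k$ decreases to a limit $\Psi^*$, and $\Psi=\Psi^*$ on the compact set of cluster points. We use the uniform Łojasiewicz inequality (see [20]): if a real analytic function equals $\Psi^*$ on a compact set, then $|\Psi-\Psi^*|^\nu\le C\|\nabla\Psi\|$ near that set, for some $\nu\in(0,1)$ and $C>0$.

If $\Psi^k=\Psi^*$ for some $k$, the sequence is eventually constant by (28). Otherwise, put $u_k=(\Psi^k-\Psi^*)^{1-\nu}$. Concavity and (28) give, for large $k$,

$$\zeta_{k+1}^2\le C_3\zeta_k(u_k-u_{k+1}),\qquad\text{hence}\qquad2\zeta_{k+1}\le\zeta_k+C_3(u_k-u_{k+1}).$$

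Summing shows that $\sum_k\zeta_k<\infty$, so $x^k$ converges. ∎

*Proof of Theorem 1:* By Lemma 3 and Section III-B, it suffices to verify the hypotheses of Lemma 2. For $0\le r\le m+1$, define

$$a_r=\tau\,\Gamma^{\frac1p+\frac r{1-p}},\qquad \pi_r=\varphi'(a_r).$$

Then $a_0\ge\Gamma\tau$, $a_{r+1}\ge\Gamma a_r$ and $\pi_{r+1}=\pi_r/\Gamma$. By (6), (7), (17) and $c_p\ge1/\Gamma$,

$$\|d^k\|\le\pi_{m+1}\le\sigma,\qquad a_r\pi_r\ge c_p\Gamma\sigma\tau\ge40\kappa^2m\sigma\tau. \tag{29}$$

For $k\ge1$, (13) gives $\|\omega^k\|\le2\sqrt m\,\sigma$. Using also $v^{k+1}-t^k=(\omega^k-s^{k+1})/\rho$, we obtain

$$\|\Delta t^{k+1}\|\le2\sqrt m\,h\sigma\le2\sqrt m\,\tau,\qquad \|v^{k+1}-t^k\|\le3\sqrt m\,\tau\le\frac{a_0}{4\sqrt\kappa}. \tag{30}$$

For an index set $Z$, define $|t|_Z^2=h\,t_Z^TH_{ZZ}^{-1}t_Z$, where $H_{ZZ}$ is the principal submatrix. By (14), $\|t_Z\|\le|t|_Z\le\sqrt\kappa\|t_Z\|$. Call $Z$ *trapped at time $k$* if $|t^k|_Z\le a_{|Z|}$. The empty set is always trapped.

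*Step 1: A largest trapped set stays trapped.* Let $Z$ have the largest cardinality $r$ among the sets trapped at a time $k\ge1$. For $i\notin Z$, the set $Z\cup\{i\}$ is not trapped, so $\kappa(a_r^2+|t_i^k|^2)>a_{r+1}^2$. Hence $|t_i^k|\ge a_{r+1}/(2\sqrt\kappa)$, and (30) gives

$$|v_i^{k+1}|\ge c:=\frac{a_{r+1}}{4\sqrt\kappa},\qquad |s_i^{k+1}|\le\varphi'(c)\le\frac{4\sqrt\kappa\,\pi_r}\Gamma. \tag{31}$$

By (13), we can write

$$\Delta t_Z^{k+1}=-H_{ZZ}(s_Z^{k+1}+e^{k+1}), \tag{32}$$

where

$$\|e^{k+1}\|\le\kappa\big(\|d^{k+1}\|+\|s_{Z^c}^{k+1}\|\big)\le\frac{\kappa(1+4\sqrt{\kappa m})\pi_r}\Gamma\le\frac{\pi_r}{8\sqrt\kappa}.$$

If $|t^k|_Z\le a_r/2$, then $|t^{k+1}|_Z\le a_r$ by (30). Otherwise, (30) gives $\|v_Z^{k+1}\|\ge a_r/(4\sqrt\kappa)$, and so

$$\langle s^{k+1},v^{k+1}\rangle_Z=\frac p\mu\|v_Z^{k+1}\|_p^p\ge\frac p\mu\|v_Z^{k+1}\|^p\ge\frac{a_r\pi_r}{4\sqrt\kappa}.$$

Replacing $v^{k+1}$ by $t^k$ in this inner product costs at most $3m\sigma\tau$. Thus

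$$\begin{aligned}|t^{k+1}|_Z^2-|t^k|_Z^2&=-2h\langle t_Z^k,s_Z^{k+1}+e^{k+1}\rangle+|\Delta t^{k+1}|_Z^2\\&\le-h\Big(\frac{a_r\pi_r}{4\sqrt\kappa}-6m\sigma\tau-4\kappa m\sigma\tau\Big)\le0,\end{aligned}$$

by (29). In both cases, $Z$ is trapped at time $k+1$.

The largest cardinality of a trapped set is therefore nondecreasing, and eventually equals a constant $r$. From then on, one fixed set $Z$ of size $r$ remains trapped and largest. For this set, (31) and (32) hold at all large times.

*Step 2: The hypotheses of Lemma 2.* Take

$$\lambda=\frac{\pi_r}2,\qquad\lambda'=\frac{\pi_r}8,\qquad N=\Big\lceil\frac{11\kappa a_r}{h\pi_r}\Big\rceil.$$

Condition (a) is (31). For $i\in Z$, we have $|v_i^k|\le2a_r$ and $\varphi'(2a_r)\ge\lambda$, which gives (b). Summing (32) shows that

$$\Big\|\sum_{j=1}^Js_Z^{k+j}\Big\|\le J\lambda'+\frac{2\kappa a_r}h\le J\lambda'+\frac N2(\lambda-\lambda'),$$

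which gives (c).

Since $\pi_r/a_r\le\rho/\Gamma<1/(h\Gamma)$, we have $64\le N\le12\kappa a_r/(h\pi_r)$. By (31), $\Lambda\le16\kappa\pi_r/(\Gamma^2a_r)$. Consequently,

$$N\Lambda h\le\frac{192\kappa^2}{\Gamma^2}\le\frac\theta{48},\qquad \Lambda\le\frac{16\kappa\rho}{\Gamma^3}\le\frac{\theta\rho}{304\kappa}.$$

This is (22). ∎

## Appendix B: Proof of Theorem 2

Here $\kappa=1$, $H=hI$ and $\|d^k\|_\infty\le R$. The recursion (13) can therefore be examined one coordinate at a time.

*Case 1: $0<p<1$.* Define $u>0$ by $\varphi'(u\tau)=R$. Solving this equation and using (7) gives

$$c_p\rho u^{p-2}=\frac R{u\tau}=p\,\mu^{q-1}(R/p)^q.$$

Thus (18) implies $u^{2-p}\ge10^4/\theta$. In particular, $u\ge100$ and $R\le\sigma$.

For $k\ge1$, (13) gives $|\omega_i^k|\le\sigma$. The argument of the proximity operator is then within $\tau$ of $t_i^k$, and

$$|\Delta t_i^{k+1}|\le2\tau,\qquad |t_i^k|-2\tau\le|v_i^{k+1}|\le|t_i^k|+\tau. \tag{33}$$

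Suppose that $2\tau<|t_i^k|\le(u-2)\tau$. Then $v_i^{k+1}\ne0$, and $s_i^{k+1}$ has the sign of $t_i^k$. Also, $|s_i^{k+1}|\ge\varphi'((u-1)\tau)>R$. By (13) and (33), $|t_i|$ decreases at this step by at least a fixed positive amount. If instead $|t_i^k|\le2\tau$, then $|t_i^{k+1}|\le4\tau$.

Let $Z$ consist of the indices with $|t_i^k|\le(u-2)\tau$ for some $k\ge1$. For all large $k$, we conclude that

$$|t_i^k|\le4\tau,\quad|v_i^k|\le5\tau\quad(i\in Z),\qquad\quad |v_i^k|\ge c:=0.96\,u\tau\quad(i\notin Z).$$

Take

$$\lambda=\varphi'(5\tau),\qquad\lambda'=R,\qquad N=\Big\lceil\frac{160}{(1-p)c_p\rho h}\Big\rceil\ge64.$$

Conditions (a) and (b) of Lemma 2 hold. Since $u\ge10$ and $1-2^{p-1}\ge(1-p)/2$,

$$\lambda-\lambda'\ge(1-2^{p-1})\lambda\ge(1-p)c_p\sigma/10.$$

For $i\in Z$, summing (13) bounds the sum in (c) by $JR+8\tau/h$. As $8\tau/h\le\frac N2(\lambda-\lambda')$, condition (c) holds. Finally,

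$$\Lambda=(1-p)c_p\rho\,(0.96u)^{p-2}\le\frac{(1-p)c_p\rho\theta}{9216},\qquad N\Lambda h\le\frac{161\,\theta}{9216}<\frac\theta{48}.$$

So (22) holds, and Lemma 3 and Section III-B give the result.

*Case 2: $p=0$.* By (6) and (18), $R\le\eta\sigma$ with $\eta=10^{-3}$. We first prove the following claim: if $v_i^k$ is zero infinitely often and nonzero infinitely often, then $|t_i^k|\le\tau/2$ for all large $k$.

Fix such a coordinate and drop its index. Measure $t,v$ in units of $\tau$ and $s,\omega,d$ in units of $\sigma$. With $\gamma=\rho h\in(0,1)$, one step reads

$$t+\omega=v+s,\qquad t^+=t-\gamma(s+d),\qquad\omega^+=(1-\gamma)s-\gamma d,$$

where $sv=0$, $|s|\le1$ and $|d|\le\eta$. Call the step *null* if $v=0$. After any step, $|\omega|\le1-\gamma+\eta$. After a step that is not null, $|\omega|\le\gamma\eta$.

For $\psi=t^2+\gamma\omega^2$, direct expansion gives

$$\psi^+-\psi=-\gamma(t-v)^2-(1-\gamma)(t^+-t)^2-2\gamma d\,t^+.$$

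If $\psi\le2$, then $|t^+|\le5/2$, so

$$\psi^+\le\psi-\gamma(t-v)^2+\gamma/200. \tag{34}$$

Call a state at a time $k\ge1$ *good* if its step is null and $\psi\le1+3\gamma\eta$. A null step that follows a nonnull one starts from $|\omega|\le\gamma\eta$ and $|t|\le1+\gamma\eta$. So a good state occurs.

From a good state, the next two values of $\psi$ are at most

$$\max\{1/5,\ \psi-\gamma/200\}\le1-2\gamma\eta. \tag{35}$$

If $|t|\ge1/8$, this follows from (34) and $1/64-1/100>1/200$. If $|t|<1/8$, it follows from (34) and

$$\psi\le\frac1{64}+\gamma(1+\eta-\gamma)^2\le\frac1{64}+\frac4{27}(1+\eta)^3<0.17.$$

If the second of these two steps is not null, then afterward

$$|t+\omega|\le\sqrt{1-2\gamma\eta}+\gamma\eta<1,$$

so the third step is null. Thus good states recur within two steps. By (35), eventually $\psi\le1/5$ at all times. This proves the claim.

Return to the original units, and let $Z$ consist of the indices for which $v_i^k=0$ infinitely often. For large $k$, we have $s_i^k=0$ for $i\notin Z$. For $i\in Z$, the claim shows that $v_i^k\ne0$ implies $|t_i^{k-1}|\le\tau/2\le|v_i^k|/2$. Hence

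$$\frac\rho2\|t^{k-1}-v^k\|^2\ge\frac\sigma8\|v_Z^k\|_1.$$

Let $\bar x$ minimize $g$ subject to $(Ax-y)_Z=0$. There is a multiplier $\bar\omega$, supported on $Z$, with $\nabla g(\bar x)+A^T\bar\omega=0$. In particular, $\|\bar\omega\|_\infty\le R$. The constant sequence $(\bar x,\bar\omega,A\bar x-y,\bar\omega)$ satisfies (12).

Apply Lemma 1 to the iterates and this constant sequence. For large $k$,

$$AX^{k-1}-V^k=t^{k-1}-v^k,\qquad\langle S^k,V^k\rangle=-\langle\bar\omega,v^k\rangle_Z\ge-R\|v_Z^k\|_1.$$

Since $R<\sigma/8$, (20) gives $\Delta\mathcal E^k+Q^k\le0$. Hence $Q^k\to0$, and so $\nabla g(x^k)\to\nabla g(\bar x)$. The map $\nabla g$ is a homeomorphism of $\mathbb R^n$ onto $(-1,1)^n$, so $x^k\to\bar x$. Section III-B completes the proof. ∎

## Appendix C: Proof of Theorem 3

By (6), condition (19) means that $\sigma<R_0$. Choose $\omega^\circ$ with $\|A^T\omega^\circ\|_\infty<1$ and $\|\omega^\circ\|_\infty>\sigma$. Set

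$$b=-A^T\omega^\circ,\qquad z_j=\frac{b_j}{\sqrt{1-b_j^2}},\qquad y=\varepsilon Az.$$

Then $z$ is independent of $\varepsilon$, and $\nabla g(\varepsilon z)=-A^T\omega^\circ$.

Suppose that $x^k\to x^*$ from some starting point. By (16), $\|x^*\|_1\le\varepsilon(n+\sigma\|Az\|_1)$. Hence $v^*=Ax^*-y=O(\varepsilon)$, uniformly in the starting point. Nonzero entries of $v^*$ have magnitude at least $\beta$, which is independent of $\varepsilon$. So $v^*=0$ when $\varepsilon$ is sufficiently small.

By (15),

$$\langle\nabla g(x^*)-\nabla g(\varepsilon z),\,x^*-\varepsilon z\rangle=-\langle\omega^*-\omega^\circ,v^*\rangle=0.$$

Strict convexity of $g$ gives $x^*=\varepsilon z$, and full row rank then gives $\omega^*=\omega^\circ$. This contradicts the bound $\|\omega^*\|_\infty\le\sigma$ in (15). ∎
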